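# A Sharp Threshold for Boosting Fair Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Soen, Husain and Nock debias data by boosting a fair distribution towards the data distribution, while keeping the representation rate of every iterate above a target $\tau$. Their step sizes must be summable, so the KL divergence to the data never falls by more than $\log(1/\tau)$.

We show that fairness does not impose this ceiling, and we determine what replaces it. Mixing a suitable amount of the initial distribution back in after each update keeps every iterate fair for arbitrary step sizes. For a binary sensitive attribute and a weak learner with edge $\gamma$, the best guaranteed decrease after $T$ rounds is linear in $T$ if $\gamma>\tau$, is $\frac12\log T+O(1)$ if $\gamma=\tau$, and converges if $\gamma<\tau$. We find the slope and the limit exactly. The threshold and the two growth rates extend to any number of groups and to unequal edges.

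## 1 Introduction

One way to limit discrimination in machine learning is to replace the data distribution $P$ by a nearby fair one [Celis et al., 2020]. Soen et al. [2020, 2023] do this with Fair Boosted Density Estimation (FBDE). It starts from a distribution $Q_0$ under which all sensitive groups have equal mass. In round $t$, a weak learner separates $P$ from $Q_{t-1}$ with edges $\gamma_P,\gamma_Q$, and its classifier tilts $Q_{t-1}$ into $Q_t$. Progress is measured by the *gain*

$$\Delta(Q)=\mathrm{KL}(P,Q_0)-\mathrm{KL}(P,Q).$$

Write $\varepsilon=\log(1/\tau)$. The main result of Soen et al. [2020, Theorems 3 and 6] is that all iterates have representation rate at least $\tau$, and that

$$\frac{\gamma_P+\alpha(\gamma_Q)\gamma_Q}{2}\,(1-2^{1-T})\,\varepsilon\;\le\;\Delta(Q_T)\;\le\;\varepsilon \tag{1}$$

for $\tau>1/e$ and $\gamma_Q\ge1/3$, where $\alpha(\gamma_Q)\le 1$. A second schedule gains $\Theta(\log T)$, but its fairness guarantee $\tau^{1+\log T}$ tends to zero. The 2023 version refines the constants and adds statistical rate. There too, the gain is bounded at a fixed fairness level and logarithmic at a decaying one.

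**Our contribution** is to determine how much can be gained in this protocol. We keep the calls to the weak learner, the assumption on its edges, and the fairness of every iterate. With $k$ groups, the answer is governed by

$$\lambda=\frac{\gamma_P+\gamma_Q}{1-\gamma_Q}\cdot\frac{1-\tau}{k\tau}. \tag{2}$$

The optimal gain is linear in $T$ for $\lambda>1$, is $\frac12\log T+O(1)$ for $\lambda=1$, and is bounded for $\lambda<1$ (Theorem 5). One extra mixing step in FBDE attains both growth rates. In the bounded case it approaches at least $\log\frac1{1-\lambda}$, which is optimal unless the edges are small. Theorem 6 treats small edges, completes the solution for $k=2$, and shows that the limiting gain exceeds the lower bound in (1) for every choice of parameters. At the decaying level $\tau^{1+\log T}$, we improve the gain from logarithmic to linear for all edges (Corollary 7).

**Related work** Mollifiers were introduced for private sampling by Husain et al. [2020]. Cranko and Nock [2019] analyse boosted density estimation without constraints. For classification, Asiaee and Aryan [2026] project a booster's training distributions onto a fair set and prove convergence when the edge exceeds a fairness cost. Bressan et al. [2026] characterise which pairs of error guarantees can be boosted when any reweighting may be queried. Our threshold arises instead from the restriction to fair queries.

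Several of our tools are borrowed. Following a multiplicative update by a mixing step is the Fixed-Share idea of Herbster and Warmuth [1998]. Mixtures with a reference distribution form the contamination neighbourhoods of Huber [1964], and Park et al. [2024] use them for private sampling. Independent noisy classifiers are a standard hard case for boosting [Freund, 1995]. Theorem 6 averages the classifiers returned against a no-regret player, as in Freund and Schapire [1996].

## 2 Anchored Fair Mollifiers

**Representation Rate Fairness** Distributions live on $\mathcal X\times\mathcal A$, where the sensitive attribute takes $k=|\mathcal A|\ge2$ values. The representation rate of $Q$ is $\mathrm{RR}(Q)=\min_a Q(a)/\max_a Q(a)$. We fix $\tau\in(0,1)$ and call $Q$ *fair* if $\mathrm{RR}(Q)\ge\tau$.

Throughout, $Q_0(a)=1/k$ for all $a$, and $\mathrm{KL}(P,Q_0)<\infty$. We write $\mathbb E_0$ for expectation under $Q_0$, and $wQ_0$ for the measure with density $w\geq 0$ with respect to $Q_0$. If $\mathbb E_0w=1$, then $\Delta(wQ_0)=\mathbb E_P\log w$.

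**Anchored Mollifiers** FBDE is fair because its density $w$ varies by a factor of at most $1/\tau$. This forces $\log w\le\varepsilon$, which is the ceiling in (1). A lower bound on $w$ is already enough for fairness. Set

$$\delta=\frac{1-\tau}{1+(k-1)\tau},\qquad\text{so that}\qquad\frac{\delta}{1-\delta}=\frac{1-\tau}{k\tau}. \tag{3}$$

**Definition 1.** The **anchored mollifier** $\mathcal N_\delta$ is the set of mixtures $(1-\delta)Q_0+\delta R$, where $R$ is any distribution.

A distribution $wQ_0$ belongs to $\mathcal N_\delta$ exactly when $w\ge1-\delta$.

**Lemma 1.** Every $Q\in\mathcal N_\delta$ is fair.

Thus mass $\delta$ can be moved anywhere, including onto a very small set. The next lemma shows that, as the set shrinks, no larger amount can be guaranteed, even if the attribute is known.

**Lemma 2.** Let $S\subset\mathcal X$ have $Q_0(S)=\sigma\in(0,1/k]$. Suppose that $Q_0(a_1\mid x)=1$ on $S$, and that $Q_0(a\mid x)=1/(k(1-\sigma))$ for $x\notin S$ and $a\ne a_1$. Then every fair distribution $Q=wQ_0$ with $w$ a function of $x$ satisfies

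$$Q(S)\le m_\sigma:=\delta+(1-\delta)\sigma .$$

## 3 Boosting in an Anchored Mollifier

The weak learner returns classifiers $c_t:\mathcal X\to[-C,C]$, which we rescale to $f_t=(1+c_t/C)/2\in[0,1]$. For edges $\gamma_P,\gamma_Q\in(0,1)$, put

$$p=\frac{1+\gamma_P}2,\qquad q=\frac{1-\gamma_Q}2,\qquad r=\frac pq .$$

By (2) and (3), $1-\lambda=(1-r\delta)/(1-\delta)$. Hence $\lambda-1$ has the sign of $p-q/\delta$. We write $\mathrm{kl}(\cdot,\cdot)$ for the KL divergence between Bernoulli distributions.

**Definition 2 (WLA).** The **weak learning assumption** holds in round $t$ if $c_t=\mathrm{WL}(P,Q_{t-1})$ satisfies $\mathbb E_Pc_t\ge C\gamma_P$ and $\mathbb E_{Q_{t-1}}[-c_t]\ge C\gamma_Q$. Equivalently,

$$\mathbb E_Pf_t\ge p,\qquad \mathbb E_{Q_{t-1}}f_t\le q .$$

This is the assumption of Soen et al., required only on the pairs that are queried.

**Algorithm 1** Anchored FBDE

1. **input**: weak learner WL, rounds $T$, rate $\tau$, distributions $P$ and $Q_0$
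2. set $\delta$ by (3)
3. **for** $t=1,\dots,T$ **do**
4. &emsp; $c_t\leftarrow\mathrm{WL}(P,Q_{t-1})$, and choose a step $\theta_t\ge0$
5. &emsp; $Z_t\leftarrow\mathbb E_{Q_{t-1}}\exp(\theta_tf_t)$
6. &emsp; $Q_t\leftarrow\dfrac{\delta\exp(\theta_tf_t)\,Q_{t-1}+(1-\delta)(Z_t-1)\,Q_0}{\delta+Z_t-1}$
7. **return** $Q_T$

**Step 6 – Update equation** With $\delta=1$ this is the FBDE update. In general, the density $w_t=dQ_t/dQ_0$ satisfies

$$w_t=\frac{\delta\cdot e^{\theta_tf_t}w_{t-1}+(Z_t-1)\cdot(1-\delta)}{\delta+(Z_t-1)}. \tag{4}$$

It is an average of the tilted density and the floor $1-\delta$. The only integral needed is the normaliser that FBDE already computes. Unrolling (4) shows that $Q_T$ is a mixture of at most $T+1$ members of the exponential family with sufficient statistics $c_1,\dots,c_T$.

**Exact fairness guarantees** Fairness places no restriction on the steps.

**Theorem 3 (Exact Fairness).** For all classifiers and all steps $\theta_t\ge0$, every iterate of Algorithm 1 lies in $\mathcal N_\delta$. In particular, $\mathrm{RR}(Q_t)\ge\tau$.

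The guarantee does not depend on the data or on the WLA. The updates never read the sensitive attribute, so it applies at once to every attribute that is uniform under $Q_0$ on at most $k$ values, whether or not it is recorded.

**Convergence guarantees** We track the exponential of the gain, which satisfies an affine recursion.

**Theorem 4.** Let $G_t=\exp\Delta(Q_t)$ and $z_t=q(e^{\theta_t}-1)$. If the WLA holds in round $t$, then

$$G_t\ge\frac{\delta e^{p\theta_t}}{\delta+z_t}\,G_{t-1}+\frac{(1-\delta)z_t}{\delta+z_t}. \tag{5}$$

The coefficient of $G_{t-1}$ can be made larger than one exactly when $\lambda>1$. Otherwise the progress comes from the additive term, that is, from the mixing step.

**The optimal gain** We compare Algorithm 1 with every algorithm that follows the same protocol.

**Definition 3.** In round $t$, a **fair booster** receives $c_t=\mathrm{WL}(P,Q_{t-1})$ and produces a fair distribution $Q_t=w_tQ_0$. Here $w_t(x)$ is a function of $c_1(x),\dots,c_t(x)$ and the vector $Q_0(\cdot\mid x)$. The choice of this function may depend on anything, including $P$, $Q_0$, $T$ and the edges. The weak learner's answer may depend on the round.

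Let $V_T$ be the supremum, over fair boosters, of the infimum of $\Delta(Q_T)$ over all instances $(\mathcal X,P,Q_0,\mathrm{WL})$ on which the WLA holds in rounds $1,\dots,T$.

Algorithm 1 and the exactly fair version of FBDE are fair boosters. A booster may repeat an iterate, so $V_T$ is nondecreasing and has a limit $V_\infty\in[0,\infty]$. Asymptotic notation refers to $T\to\infty$, with constants depending only on $\gamma_P,\gamma_Q,\tau,k$.

**Theorem 5 (Sharp Threshold).**

(i) If $\lambda>1$, let $D=\mathrm{kl}(p,q/\delta)>0$. For all $T\ge1$,

$$TD\;\le\;V_T\;\le\;TD+\log(1+T/\tau)+1 .$$

(ii) If $\lambda=1$, then

$$-o(1)\;\le\;V_T-\frac12\log\frac{(1-\delta)^2p\,T}{1-p}\;\le\;\frac12+o(1).$$

(iii) If $\lambda<1$, then $V_T\ge\log\frac1{1-\lambda}-O(1/T)$, and

$$V_\infty=\log\frac1{1-\lambda}\quad\text{if }r\ge1+(k-1)\tau,\qquad V_\infty\le\log\frac{k}{1+(k-1)\tau}\quad\text{otherwise}.$$

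If moreover $r>1+(k-1)\tau$, then $V_\infty-V_T=\Theta(1/T)$.

Algorithm 1 attains the lower bounds on $V_T$ in (i), (ii) and (iii) with the respective steps

$$\theta_t=\log\frac{p(\delta-q)}{q(1-p)},\qquad \theta_t=\frac1{\sqrt{p(1-p)t}},\qquad \theta_t=\frac{3}{(q/\delta-p)\,t}.$$

None of these schedules uses the horizon. The edges need not be known either. Choosing $\theta_t\in[0,t]$ to maximise the likelihood $\mathbb E_P\log w_t$ attains all three lower bounds, up to an additive constant in (i).

The limit is still undetermined when $r<1+(k-1)\tau$. In that range it can help to leave $\mathcal N_\delta$, and the next theorem uses two other fair boosters.

**Theorem 6 (Small Edges).**

(a) If $r\le1+\tau$, then

$$V_\infty\ge\log(1-\delta)-\frac{r}{1+\tau}\log\bigl(1-\delta(1+\tau)\bigr),$$

with equality when $k=2$.

(b) Let $s=(p-q)/(1-q)$ and $W=q+(1-q)/\tau$. For all parameters,

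$$V_\infty\ge s\log W>\frac{\gamma_P+\gamma_Q}2\,\varepsilon ,$$

and $V_\infty=s\log W$ when $k\ge W/(sq)$.

For a binary attribute, Theorems 5 and 6(a) cover every case. Table 1 gives the result for equal edges, where $\lambda=\gamma(1-\tau)/(\tau(1-\gamma))$.

*Table 1: The optimal gain for $k=2$ and $\gamma_P=\gamma_Q=\gamma$. The lower bound in (1) is at most $\gamma\varepsilon$.*

| Edge | Optimal gain $V_T$ |
|---|---|
| $\gamma>\tau$ | $T\cdot\mathrm{kl}\left(\frac{1+\gamma}2,\frac{(1-\gamma)(1+\tau)}{2(1-\tau)}\right)+O(\log T)$ |
| $\gamma=\tau$ | $\frac12\log T+O(1)$ |
| $\frac{\tau}{2+\tau}\le\gamma<\tau$ | $\log\frac{\tau(1-\gamma)}{\tau-\gamma}-O(1/T)$ |
| $0<\gamma\le\frac{\tau}{2+\tau}$ | $\log\frac{2\tau}{1+\tau}+\frac{(1+\gamma)\,\varepsilon}{(1-\gamma)(1+\tau)}-o(1)$ |

## 4 Discussion

**Relative fairness gives a linear gain** If the fairness level tends to zero, every pair of edges eventually crosses the threshold.

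**Corollary 7.** In round $t$ of Algorithm 1, use the value $\delta_t$ given by (3) for $\tau_t=\tau^{1+\log t}$. Then $\mathrm{RR}(Q_t)\ge\tau_t$ for all $t$. Under the WLA, suitable steps give

$$\Delta(Q_T)\ge(1-o(1))\,T\,\mathrm{kl}(p,q).$$

No booster can guarantee more than $T\,\mathrm{kl}(p,q)$, even without a fairness constraint.

The relative scheme of Soen et al. [2020] has the same fairness guarantee and gains at most $(1+\log T)\varepsilon$.

**Anchoring implies other data fairness** Suppose that $x$ includes a label $Y$. The statistical rate for a fixed label $y$ is $\mathrm{SR}(Q)=\min_{a,a'}Q(y\mid a)/Q(y\mid a')$. This is the main criterion of Soen et al. [2023].

**Lemma 8.** Let $\pi=\min_aQ_0(y\mid a)>0$, and choose $\delta$ so that $\delta/(1-\delta)=\pi(1-\tau)/(k\tau)$. Then every $Q\in\mathcal N_\delta$ has $\mathrm{RR}(Q)\ge\tau$ and $\mathrm{SR}(Q)\ge\tau\,\mathrm{SR}(Q_0)$.

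The analysis of Algorithm 1 uses $\tau$ and $k$ only through $\delta$. Its lower bounds therefore hold under both constraints, with this $\delta$ and with $\pi\lambda$ in place of $\lambda$. We do not claim optimality for statistical rate.

**Comparison with Soen et al. [2020, 2023]** A better choice of steps in FBDE would not give these results. Its fairness argument needs $\sum_t\theta_t\le\varepsilon$ in our scaling. Consider the *product instance*, in which $\mathcal X=\{0,1\}^T$, $P=\mathrm{Ber}(p)^{\otimes T}$, $Q_0=\mathrm{Ber}(q)^{\otimes T}$, $f_t(x)=x_t$, and the attribute is uniform and independent of $x$. The WLA holds, and by Jensen's inequality FBDE gains

$$\sum_t\bigl[p\theta_t-\log(1-q+qe^{\theta_t})\bigr]\le(p-q)\sum_t\theta_t\le\frac{\gamma_P+\gamma_Q}2\,\varepsilon . \tag{6}$$

The ratio of $V_\infty$ to the right side of (6) always exceeds one. It diverges as $\lambda\uparrow1$. It also diverges as the edges vanish, because the bound in Theorem 6(a) stays positive at $r=1$.

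**Reading the weak learning assumption** The gain never exceeds $\mathrm{KL}(P,Q_0)$. So for $\lambda>1$, Algorithm 1 reaches a fair distribution on which the weak learner misses its edges after at most $\mathrm{KL}(P,Q_0)/D$ updates. For $\lambda=1$, it does so after $O(e^{2\mathrm{KL}(P,Q_0)})$ updates. For $\lambda<1$, the weak learner may succeed forever against every fair booster.

The threshold belongs to the protocol of Definition 3. If unfair queries are allowed, one can boost without constraints and mix with $Q_0$ once at the end, losing at most $\log(1/\delta)$. That requires the weak learner to keep its edges against unfair distributions close to $P$. Our bounds only require it to separate $P$ from fair distributions.

## 5 Numerical Illustration

We report no experiments on data. Table 2 evaluates the formulas at $\tau=0.7$, one of the settings used by Soen et al. At this level, exactly fair FBDE gains at most $\varepsilon\approx0.357$ on any instance.

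*Table 2: Guaranteed gain in nats, for $k=2$, $\tau=0.7$ and $\gamma_P=\gamma_Q=\gamma$.*

| $\gamma$ | 0.01 | 0.1 | 0.5 | 0.65 | 0.7 | 0.8 |
|---|---|---|---|---|---|---|
| FBDE, at most (6) | 0.004 | 0.036 | 0.178 | 0.232 | 0.250 | 0.285 |
| Optimal, large $T$ | 0.020 | 0.062 | 0.560 | 1.589 | $\sim\frac12\log T$ | $\sim0.270\,T$ |

## 6 Conclusion and Broader Impact

A booster with fair iterates can guarantee an unbounded gain exactly when $\lambda\ge1$, and one mixing step added to FBDE attains the optimal growth. Three gaps remain: the logarithmic term in Theorem 5(i), the half nat in Theorem 5(ii), and the exact limit when $r<1+(k-1)\tau$ and $3\le k<W/(sq)$.

Like those of Soen et al., our guarantees concern exact expectations. A large gain requires large density ratios, which make $Z_t$ harder to estimate by sampling from $Q_0$. The fairness guarantee also relies on $Q_0$ being balanced, and balanced data do not by themselves make downstream decisions fair.

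# Appendix

## A Proof of main results

### A.1 Proof of Lemma 1

Every group has mass between $(1-\delta)/k$ and $(1-\delta)/k+\delta$. By (3), the ratio of these two numbers is $\bigl(1+k\delta/(1-\delta)\bigr)^{-1}=\tau$. $\square$

### A.2 Proof of Lemma 2

Since $w$ depends only on $x$, every group $a\neq a_1$ has the same mass

$$\mu=\frac{1-Q(S)}{k(1-\sigma)}.$$

Fairness gives $\mu\ge\tau Q(a_1)=\tau(1-(k-1)\mu)$, so $\mu\ge\tau/(1+(k-1)\tau)=(1-\delta)/k$. Therefore $1-Q(S)\ge(1-\delta)(1-\sigma)$, which is the claim. $\square$

### A.3 Proof of Theorem 3

The numerator in Step 6 has total mass $\delta Z_t+(1-\delta)(Z_t-1)=\delta+Z_t-1$, so $Q_t$ has mass one. Since $\theta_tf_t\ge0$, we have $Z_t\ge1$ and $e^{\theta_tf_t}w_{t-1}\ge w_{t-1}$.

If $w_{t-1}\ge1-\delta$, then (4) is a convex combination of two terms that are both at least $1-\delta$. Induction from $w_0=1$ gives $w_t\ge1-\delta$, and Lemma 1 applies. $\square$

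### A.4 Proof of Theorem 4

For a constant $b\ge0$, the map $y\mapsto\log(e^y+b)$ is convex. So, for $u$ with $\log u$ bounded, Jensen's inequality gives

$$\exp\mathbb E_P\log(u+b)\ge\exp\mathbb E_P\log u+b .$$

Applying this to (4) and using $\mathbb E_Pf_t\ge p$, we obtain

$$G_t\ge\frac{\delta\cdot e^{p\theta_t}G_{t-1}+(Z_t-1)(1-\delta)}{\delta+(Z_t-1)} .$$

As $w_{t-1}\ge1-\delta$, we have $e^{p\theta_t}G_{t-1}\ge1-\delta$. The right side is therefore nonincreasing in $Z_t$. Finally, $e^{\theta f}\le1+(e^\theta-1)f$ for $f\in[0,1]$, so the WLA gives $Z_t-1\le z_t$. This proves (5). $\square$

### A.5 Proof of Theorem 5

#### A.5.1 Upper Bound

One family of instances gives all the upper bounds.

**Lemma 9.** For $\sigma\in(0,1/k]$, let $q_\sigma=\min\{p,\,q/m_\sigma\}$. Then

$$V_T\le\log\frac{m_\sigma}{\sigma}+T\,\mathrm{kl}(p,q_\sigma).$$

*Proof.* Let $S=\{0,1\}^T$ and $\mathcal X=S\cup\{*\}$. Under $Q_0$, give $S$ mass $\sigma$ and conditional law $\mathrm{Ber}(q_\sigma)^{\otimes T}$. Define the attribute as in Lemma 2. This is possible because $\sigma\le1/k$, and it gives every group mass $1/k$. Let $P$ be $\mathrm{Ber}(p)^{\otimes T}$ on $S$, with attribute $a_1$. In round $t$, the weak learner returns $f_t(x)=x_t$ on $S$ and $f_t(*)=0$.

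Consider any fair booster. The vector $Q_0(\cdot\mid x)$ is constant on $S$, so on $S$ the density $w_{t-1}$ depends only on $x_1,\dots,x_{t-1}$. By independence and Lemma 2,

$$\mathbb E_{Q_{t-1}}f_t=Q_{t-1}(S)\,q_\sigma\le m_\sigma q_\sigma\le q .$$

Also $\mathbb E_Pf_t=p$, so the WLA holds in every round.

We have $\mathrm{KL}(P,Q_0)=\log(1/\sigma)+T\,\mathrm{kl}(p,q_\sigma)$. Since $P(S)=1$, Jensen's inequality and Lemma 2 give $\mathrm{KL}(P,Q_T)\ge-\log Q_T(S)\ge-\log m_\sigma$. Subtracting proves the lemma. $\square$

*Case (i).* Take $\sigma=(1-\tau)/(kT)$. By (3), $m_\sigma=\delta(1+\tau/T)$ and $m_\sigma/\sigma=(1-\delta)(1+T/\tau)$. Since $q_\sigma=q/m_\sigma<q/\delta<p$,

$$\mathrm{kl}(p,q_\sigma)-D=p\log\frac{m_\sigma}\delta+(1-p)\log\frac{1-q/\delta}{1-q_\sigma}\le\frac1T .$$

Lemma 9 now gives the bound.

*Case (ii).* Here $q/\delta=p$. Take $\sigma=\delta u/(1-\delta)$ with $u=\sqrt{(1-p)/(pT)}$. For large $T$, this is at most $1/k$. Then $m_\sigma=\delta(1+u)$ and $q_\sigma=p/(1+u)$, and Taylor expansion gives

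$$T\,\mathrm{kl}(p,q_\sigma)=\frac{Tpu^2}{2(1-p)}+O(Tu^3)=\frac12+o(1).$$

The other term in Lemma 9 is

$$\log\frac{(1-\delta)(1+u)}{u}=\frac12\log\frac{(1-\delta)^2pT}{1-p}+o(1).$$

*Case (iii).* Here $r\delta<1$. The KL term in Lemma 9 vanishes whenever $m_\sigma\le1/r$. Note that $m_{1/k}=1/(1+(k-1)\tau)$.

If $r<1+(k-1)\tau$, take $\sigma=1/k$. This gives $V_T\le\log\bigl(k/(1+(k-1)\tau)\bigr)$.

If $r\ge1+(k-1)\tau$, take $\sigma_*=(1/r-\delta)/(1-\delta)\in(0,1/k]$. Then $m_{\sigma_*}=1/r$, and

$$V_T\le\log\frac{1-\delta}{1-r\delta}=\log\frac1{1-\lambda}.$$

If $r>1+(k-1)\tau$, then $\sigma_*<1/k$, so for large $T$ we may take $\sigma=\sigma_*+\eta/T$ with $\eta\in(0,1)$. The term $\log(m_\sigma/\sigma)=\log(1-\delta+\delta/\sigma)$ has a negative derivative at $\sigma_*$, so it falls by $\Omega(\eta/T)$. The KL term contributes $T\cdot O(\eta^2/T^2)$. A small enough fixed $\eta$ gives $V_T\le\log\frac1{1-\lambda}-\Omega(1/T)$.

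#### A.5.2 Lower Bound

Put $\bar q=q/\delta$ and $H_t=G_t/(1-\delta)$. Then (5) reads

$$H_t\ge A(\theta_t)H_{t-1}+B(\theta_t),\qquad A(\theta)=\frac{e^{p\theta}}{1+\bar q(e^\theta-1)},\quad B(\theta)=\frac{\bar q(e^\theta-1)}{1+\bar q(e^\theta-1)}. \tag{7}$$

*Case (i): $\bar q<p$.* The stated step has $e^{\theta}=p(1-\bar q)/(\bar q(1-p))>1$. The denominator of $A$ is then $(1-\bar q)/(1-p)$, so $\log A(\theta)=\mathrm{kl}(p,\bar q)=D$. Since $B\ge0$ and $G_0=1$, we get $\Delta(Q_T)\ge TD$.

*Case (ii): $\bar q=p$.* Let $\nu=p(1-p)$. As $\theta\to0$,

$$A(\theta)=1-\nu\theta^2/2+O(\theta^3),\qquad B(\theta)=p\theta+O(\theta^2).$$

Take $\theta_t=1/\sqrt{\nu t}$ and set $J_t=\sqrt t\,H_t$. Since $\sqrt t\,(1-\frac1{2t})\ge\sqrt{t-1}$, inequality (7) gives, for large $t$,

$$J_t\ge\bigl(1-O(t^{-3/2})\bigr)J_{t-1}+p/\sqrt\nu-O(t^{-1/2}).$$

Fix $\eta\in(0,1)$. Because $\sum t^{-3/2}<\infty$, there is a $t_0$ beyond which the product of all the multipliers is at least $1-\eta$, and each additive term is at least $(1-\eta)p/\sqrt\nu$. Hence $J_T\ge(1-\eta)^2(T-t_0)\,p/\sqrt\nu$. As $\eta$ is arbitrary,

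$$G_T\ge(1-o(1))\,(1-\delta)\sqrt{\frac{pT}{1-p}} .$$

*Case (iii): $\bar q>p$.* Let $b=\bar q-p$ and $H_*=\bar q/b=1/(1-r\delta)$, so that $(1-\delta)H_*=1/(1-\lambda)$. As $\theta\to0$,

$$A(\theta)=1-b\theta+O(\theta^2),\qquad B(\theta)=\bar q\theta+O(\theta^2).$$

Thus $(1-A(\theta))H_*-B(\theta)=O(\theta^2)$. Take $\theta_t=3/(bt)$ and set $e_t=\max\{H_*-H_t,0\}\le H_*$. By (7), there are constants $M$ and $t_0\ge2$ such that

$$e_t\le(1-2/t)\,e_{t-1}+M/t^2\qquad(t>t_0).$$

Let $M'=\max\{M,t_0H_*\}$. Since $\frac{t-2}{t(t-1)}\le\frac1t-\frac1{t^2}$, induction gives $e_t\le M'/t$ for $t\ge t_0$. Therefore $\Delta(Q_T)\ge\log\frac1{1-\lambda}-O(1/T)$.

#### A.5.3 Together

Algorithm 1 is a fair booster by Theorem 3, so A.5.1 and A.5.2 prove Theorem 5. $\square$

Now suppose that the step is chosen by line search over $[0,t]$. The step $\theta=0$ leaves the iterate unchanged, so the gain never decreases. After a bounded number of rounds, the interval contains the scheduled step. From then on, (7) holds with the scheduled step on its right side. The arguments for (ii) and (iii) use only large $t$, and the argument for (i) loses only the initial rounds.

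### A.6 Proof of Theorem 6

We use the following regret bound [Zinkevich, 2003]. Let $\mathcal W$ be a closed convex subset of a Hilbert space, lying within distance $R$ of a starting point in $\mathcal W$. Let the $T$ rewards be affine, with gradients of norm at most $L$. Then projected gradient ascent with step $R/(L\sqrt T)$ has average reward at least that of any fixed point of $\mathcal W$, minus $RL/\sqrt T$.

Write $\bar f=\frac1T\sum_{t\le T}f_t$, so that $\mathbb E_P\bar f\ge p$. Both boosters choose $Q_0,\dots,Q_{T-1}$ by gradient ascent, then build $Q_T$ from $\bar f$.

#### A.6.1 Part (a)

Let $F$ be the claimed lower bound. Put $d=(1-\tau)/k$, so that $\delta/(1-\delta)=d/\tau$.

*The queries.* Let $\mathcal W$ be the set of pairs $(u,v)$ of functions of $x$, viewed in $L^2(Q_0)^2$, such that

$$0\le u\le d\sqrt T/\tau,\qquad0\le v\le1,\qquad\tau\,\mathbb E_0u+\mathbb E_0v\le d .$$

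The measure $(1+u-v)Q_0$ has total mass at least $1/2$. Each group has mass in $[1/k-\mathbb E_0v,\ 1/k+\mathbb E_0u]$, and the last constraint makes the ratio of these endpoints at least $\tau$. So the normalised measure is fair.

Start at $(0,0)$, query the normalised measure of the current pair, and ascend on the rewards $\mathbb E_0[(1+u-v)(f_t-q)]$. Projection onto $\mathcal W$ subtracts constants from $u$ and $v$ and clips them. Hence each iterate is a function of the earlier classifiers.

By the WLA, every reward received is nonpositive. We may take $L=\sqrt2$ and $R^2=(d/\tau)^2\sqrt T+d$. The regret bound then gives a number $\tilde q=q+O(T^{-1/4})$ such that

$$\mathbb E_0[(1+u-v)(\bar f-\tilde q)]\le0\qquad\text{for all }(u,v)\in\mathcal W. \tag{8}$$

*Truncation.* Choose $y$ with $Q_0(\bar f>y)\le T^{-1/2}\le Q_0(\bar f\ge y)$, and let $E=\{\bar f>y\}$. If $P(E)>0$, the fair density $1-\delta+\delta\mathbf 1_E/Q_0(E)$ gains at least $P(E)\log(\delta\sqrt T)+\log(1-\delta)$. If this is at least $F$, the booster outputs it.

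Otherwise $P(E)=O(1/\log T)$. Put $f=\min\{\bar f,y\}$ and $h=f-\tilde q$. Then $\mathbb E_Pf\ge\tilde p:=p-P(E)=p-o(1)$, and (8) holds with $f$ in place of $\bar f$. For large $T$ we have $y\ge\tilde p>\tilde q$. The function $\psi=\mathbf 1\{f=y\}/Q_0(f=y)$ satisfies

$$\psi\le\sqrt T,\qquad\mathbb E_0\psi=1,\qquad\mathbb E_0[\psi h]=y-\tilde q .$$

*A bounded statistic.* We construct a number $\rho\ge1+\tau$ and a function $\varphi$ of $\bar f$ such that

$$0\le\varphi\le\rho,\qquad\mathbb E_P\varphi\ge\tilde p/\tilde q,\qquad\mathbb E_0\varphi-1+(d/\tau)(\rho-1)\le0 . \tag{9}$$

If $y\ge(1+\tau)\tilde q$, take $\varphi=f/\tilde q$ and $\rho=y/\tilde q$. The last inequality in (9) is (8) for $(u,v)=(d\psi/\tau,0)$.

Suppose instead that $y<(1+\tau)\tilde q$, and let $\Lambda_0=(y-\tilde q)/\tau\in(0,\tilde q)$. Let $\Lambda$ be the least number $\ge\Lambda_0$ with $Q_0(h<-\Lambda)\le d$. Since $h\ge-\tilde q$, we have $\Lambda\le\tilde q$. Choose $v$ as follows.

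- If $\Lambda=\Lambda_0$, take $v=\mathbf 1\{h<-\Lambda\}$.
- If $\Lambda>\Lambda_0$, minimality gives $Q_0(h\le-\Lambda)\ge d$. Take $v$ between $\mathbf 1\{h<-\Lambda\}$ and $\mathbf 1\{h\le-\Lambda\}$ with $\mathbb E_0v=d$.

Let $u=(d-\mathbb E_0v)\psi/\tau$. In both cases $(u,v)\in\mathcal W$, and

$$\mathbb E_0[uh]=\Lambda(d-\mathbb E_0v),\qquad(1-v)h=\max\{h,-\Lambda\}+\Lambda v .$$

So (8) gives $\mathbb E_0\max\{h,-\Lambda\}+\Lambda d\le0$. Take $\varphi=1+\max\{h,-\Lambda\}/\Lambda$ and $\rho=1+\tau$. We have just proved the last inequality in (9). The first holds because $h\le\tau\Lambda$. The second holds because $\mathbb E_P\varphi\ge1+(\tilde p-\tilde q)/\Lambda$ and $\Lambda\le\tilde q$.

*The output.* Since $P\ll Q_0$ and $\mathbb E_P\varphi>0$, we have $\mathbb E_0\varphi>0$. The last inequality in (9) says that $(1-\delta)\mathbb E_0\varphi\le1-\delta\rho$, so $\delta\rho<1$. Output $w=1-\delta+\delta\varphi/\mathbb E_0\varphi$, which is fair by Lemma 1. By concavity in $\varphi\in[0,\rho]$,

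$$\log w\ge\log(1-\delta)+\log\Bigl(1+\frac{\delta\varphi}{1-\delta\rho}\Bigr)\ge\log(1-\delta)-\frac\varphi\rho\log(1-\delta\rho).$$

The function $-\log(1-\delta\rho)/\rho$ is positive and increasing in $\rho$, and $\rho\ge1+\tau$. Taking $\mathbb E_P$ and using $\tilde p/\tilde q\to r$ gives a gain of at least $F-o(1)$, uniformly over instances.

*Equality for $k=2$.* Let $\mathcal X=\mathcal A$ and $x=a$. Set $P(a_1)=r/(1+\tau)\le1$. The weak learner always returns $f=q(1+\tau)\mathbf 1\{x=a_1\}$, which is at most one because $q<1/2$. Then $\mathbb E_Pf=p$. A fair $Q$ has $Q(a_1)\le1/(1+\tau)$, so $\mathbb E_Qf\le q$.

The gain is increasing in $Q(a_1)$ on $(0,P(a_1)]$. Over fair distributions it is therefore largest at $Q(a_1)=1/(1+\tau)$, where it equals

$$\log\frac{2\tau}{1+\tau}+\frac{r\varepsilon}{1+\tau}.$$

This is $F$, because $\delta=(1-\tau)/(1+\tau)$ when $k=2$.

#### A.6.2 Part (b)

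Let $K=1/\tau$. At each $x$, run gradient ascent over $u(x)\in[1,K]$, starting at $1$, with rewards $u(x)(f_t(x)-q)$. Query the normalisation of $uQ_0$. It is fair because $u$ varies by a factor of at most $K$. By the WLA, each reward has nonpositive $Q_0$-mean. Integrating the pointwise regret bound gives

$$\mathbb E_0\,\chi(\bar f)\le\frac{K-1}{\sqrt T},\qquad\text{where }\chi(z)=\max\{z-q,\ K(z-q)\}.$$

Let $\omega(z)=1+(1-\tau)\chi(z)$. It increases from $\omega(0)=\tau W$, through $\omega(q)=1$, to $\omega(1)=W$. So the normalisation of $\omega(\bar f)Q_0$ is fair, and we output it. We claim that

$$\log\omega(z)\ge\frac{z-q}{1-q}\log W\qquad(0\le z\le1).$$

Equality holds at $z=q$ and $z=1$. At $z=0$ the claim is $\log W\ge(1-q)\varepsilon$, which holds strictly by strict concavity of the logarithm. Since $\log\omega$ is concave on $[0,q]$ and on $[q,1]$, the claim follows.

As $\mathbb E_0\,\omega(\bar f)\le1+O(T^{-1/2})$, the gain is at least $s\log W-O(T^{-1/2})$. Moreover $s\log W>s(1-q)\varepsilon=(\gamma_P+\gamma_Q)\varepsilon/2$.

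*Equality for $k\ge W/(sq)$.* Let $\mathcal X=\{0,q,1\}$, and let the weak learner always return $f(x)=x$. In this order, give the three points the masses

$$Q_0=\Bigl(\frac{sK(1-q)}W,\ 1-s,\ \frac{sq}W\Bigr),\qquad P=(0,\ 1-s,\ s).$$

Then $\mathbb E_Pf=p$. The points $0$ and $1$ both have $Q_0$-mass at least $1/k$. Place one group entirely at $0$ and another entirely at $1$, and share the remaining mass equally among the other groups. Set $P(a\mid x)=Q_0(a\mid x)$.

Fairness of $Q=wQ_0$ forces $w(1)\le Kw(0)$. Hence $(1-q)Q(1)\le qQ(0)$, which is $\mathbb E_Qf\le q$. With $\mu=Q(\{0,1\})$, the same inequality reads $Q(1)\le q\mu$. Therefore

$$\Delta(Q)\le(1-s)\log\frac{1-\mu}{1-s}+s\log\frac{\mu W}{s}=s\log W-\mathrm{kl}(s,\mu)\le s\log W .\qquad\square$$

### A.7 Proof of Corollary 7

The sequence $\delta_t$ increases to $1$. So $w_{t-1}\ge1-\delta_{t-1}$ implies $w_{t-1}\ge1-\delta_t$, and the proofs of Theorems 3 and 4 apply in round $t$ with $\delta_t$. This gives the fairness claim.

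Take $\theta_t=0$ while $q/\delta_t\ge p$, and afterwards the step of Theorem 5(i) for $\delta_t$. By the computation in A.5.2, each later round gains at least $\mathrm{kl}(p,q/\delta_t)$, which tends to $\mathrm{kl}(p,q)$. Summing gives the lower bound.

On the product instance of Section 4, the WLA holds whenever $w_{t-1}$ is a function of the earlier classifiers. There, $\Delta(Q_T)\le\mathrm{KL}(P,Q_0)=T\,\mathrm{kl}(p,q)$. $\square$

### A.8 Proof of Lemma 8

This $\delta$ is at most the one in (3), so Lemma 1 gives $\mathrm{RR}(Q)\ge\tau$.

Write $Q=(1-\delta)Q_0+\delta R$, $\pi_a=Q_0(y\mid a)$ and $b_a=k\delta R(a)/(1-\delta)$. Then $\sum_ab_a=\pi(1-\tau)/\tau$. For $a\ne a'$,

$$Q(y\mid a)\ge\frac{\pi_a}{1+b_a},\qquad Q(y\mid a')\le\frac{\pi_{a'}+b_{a'}}{1+b_{a'}}\le\pi_{a'}\,\beta,\quad\text{where }\beta=\frac{1+b_{a'}/\pi}{1+b_{a'}} .$$

We have both $\beta\le1+b_{a'}/\pi$ and $\beta\le1/\pi$. Hence $(1+b_a)\beta\le1+(b_a+b_{a'})/\pi\le1/\tau$. It follows that $Q(y\mid a)/Q(y\mid a')\ge\tau\,\pi_a/\pi_{a'}\ge\tau\,\mathrm{SR}(Q_0)$. $\square$
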